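\documentclass[12pt,pre,aps,preprint]{revtex4}
\usepackage{amsfonts,amssymb,amsmath}

\begin{document}

\title{Thin Coverings with Ideal-Gas Correlations and the Order of Interaction Needed for the Covering Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The covering problem in $\mathbb{R}^d$ can be written as a ground-state problem whose energy is a series of one-body, two-body and higher-body terms. We ask how many bodies an interaction must involve before it can tell coverings from the ideal gas. For every $d$ and $k$, we construct a stationary ergodic point process that covers $\mathbb{R}^d$ with equal spheres, although its correlation functions $g_2,\ldots,g_k$ are identically one. When $d\to\infty$ and $k=o(d\ln d)$, its covering density is $(1/2+o(1))\,d\ln d$, which matches the thinnest known coverings to leading order. When $k/[d\ln(d+1)]\to\infty$, and in particular when $k\to\infty$ in any fixed dimension, its covering density is $(1+o(1))\,k/2$. This is optimal, since no such process has covering density below $k/2$. It follows that, as $\theta/[d\ln(d+1)]\to\infty$, the least order of a bounded finite-range potential whose energy is nonpositive on all coverings of density $\theta$ and positive on the ideal gas is $(2+o(1))\,\theta$. Truncation of the original series requires order about $3.59\,\theta$. The main tool is a version of the Lov\'asz local lemma that preserves $k$ correlation functions exactly. By contrast, for $k\ge 12$ the same correlation functions fix the quantizer error to within a relative error $O(e^{-k/5}/d)$.
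\end{abstract}

\maketitle

\section{Introduction}

Several optimization problems of discrete geometry are ground-state problems for classical particles. For sphere packing and for the number variance, pair interactions suffice. Torquato \cite{To10} showed that the covering and quantizer problems also have this form, provided that one admits a total energy
\begin{equation}
\Phi=\sum_i u_1({\bf r}_i)+\sum_{i<j}u_2({\bf r}_i,{\bf r}_j)+\sum_{i<j<l}u_3({\bf r}_i,{\bf r}_j,{\bf r}_l)+\cdots
\label{Phi}
\end{equation}
with terms of higher order. For the covering problem, the energy per unit volume is the void exclusion probability $E_V(R)$, the fraction of space left uncovered by spheres of radius $R$ centered at the particles. Up to sign, the $n$-body term is the intersection volume of $n$ spheres. Coverings are the states of zero energy.

The order of the interaction is the price of this reformulation. Torquato observed that the order tends to grow with the dimension. He identified the many-sphere intersection volumes as the computational obstacle, and proposed using the series and its truncation bounds to build tractable approximations. This raises the question of how far the order can be lowered, by truncation or by any other choice of the functions $u_n$.

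An energy that stops at $k$-body terms depends on a point process only through its density and its correlation functions $g_2,\ldots,g_k$. The least one can ask of a covering energy is that it distinguish coverings from the ideal gas, which has arbitrarily large holes. We are therefore led to look for coverings with $g_2=\cdots=g_k=1$. Let $\theta_k(d)$ be the infimum of their covering densities. We prove that, for all $d\ge1$ and $k\ge1$,
\begin{equation}
\left\lceil \frac k2\right\rceil\le\theta_k(d)\le\theta^+(k,d)\equiv
\left[\sqrt{\frac k2}+\sqrt{\frac d2\ln d+33\,d\ln\Big(\frac kd+\ln d+3\Big)}\,\right]^2 .
\label{main}
\end{equation}
The lower bound is a classical moment inequality for a single sphere. The upper bound is our main result.

Two consequences stand out. First, in high dimensions a covering can be as thin, to leading order, as any that is known, and still show no correlation at any order up to $o(d\ln d)$. Second, $\theta_k(d)\sim k/2$ as $k\to\infty$ in every fixed dimension, and more generally whenever $k/[d\ln(d+1)]\to\infty$. In this regime, covering all of space costs asymptotically no more than keeping one prescribed sphere occupied. The order of interaction needed at covering density $\theta$ can then be reduced from the value $3.59\,\theta$ required by the series of Ref.~\cite{To10} to $2\theta$, and no further.

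Section~\ref{def} fixes the notation. In Sec.~\ref{prob}, we state the two problems, review earlier work and derive the single-sphere bound. Section~\ref{repair} develops a way of removing local defects from the ideal gas without changing its first $k$ correlation functions. We apply it to the covering problem in Sec.~\ref{cover}, and treat the quantizer problem in Sec.~\ref{quant}. Section~\ref{conc} describes what remains open.

\section{Definitions and Preliminaries}
\label{def}

We consider simple stationary point processes $X$ in $\mathbb{R}^d$ at number density $\rho$. The $n$th factorial moment measure is written $\rho^ng_n({\bf r}_1,\ldots,{\bf r}_n)\,d{\bf r}_1\cdots d{\bf r}_n$. The {\it ideal gas} is the Poisson process. It has $g_n=1$ for all $n$, and we denote its law by $\Pi$. We call a process {\it $k$-Poisson} if its factorial moment measures of orders $1,\ldots,k$ are those of $\Pi$.

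Let $v_1(R)$ be the volume of a sphere of radius $R$, and put $\theta=\rho v_1(R)$. A process is a {\it covering of density $\theta$} if the closed spheres of radius $R$ about its points almost surely cover $\mathbb{R}^d$. If $N$ is the number of points in a fixed closed sphere of radius $R$, then
\begin{equation}
E_V(R)={\rm Prob}(N=0),
\end{equation}
and the process is a covering exactly when $E_V(R)=0$. The series of Ref.~\cite{To10} is the inclusion-exclusion expansion
\begin{equation}
E_V(R)=\sum_{n\ge0}(-1)^n\left\langle\binom Nn\right\rangle .
\label{series}
\end{equation}
For $n\ge1$, the average $\langle\binom Nn\rangle$ is the energy per unit volume of the $n$-body potential $v_n^{\rm int}({\bf r}_1,\ldots,{\bf r}_n;R)$, the volume common to $n$ spheres. In a $k$-Poisson process, $N$ has the same first $k$ moments as a Poisson variable of mean $\theta$.

A {\it potential of order $k$} is an energy (\ref{Phi}) with $u_n=0$ for $n>k$, in which each $u_n$ is measurable, symmetric, translation invariant, bounded and of finite range. On a process whose local counts have finite $k$th moments, its energy per unit volume is
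\begin{equation}
\varphi=\sum_{n=1}^k\frac{\rho^n}{n!}\int u_n({\bf 0},{\bf r}_2,\ldots,{\bf r}_n)\,g_n({\bf 0},{\bf r}_2,\ldots,{\bf r}_n)\,d{\bf r}_2\cdots d{\bf r}_n .
\label{energy}
\end{equation}

We use two standard facts. The first is the multivariate Mecke formula \cite{La17}: for the ideal gas in a bounded region and any nonnegative or absolutely integrable function $\psi$,
\begin{equation}
\Big\langle\sum_{Y\subset X,\ |Y|=n}\psi(X\setminus Y,Y)\Big\rangle
=\frac{\rho^n}{n!}\Big\langle\int\psi(X,\{{\bf y}_1,\ldots,{\bf y}_n\})\,d{\bf y}_1\cdots d{\bf y}_n\Big\rangle .
\label{mecke}
\end{equation}
The second concerns the Charlier polynomials \cite{Sz75},
\begin{equation}
C_n(x)=\sum_{j=0}^n\binom nj\frac{x(x-1)\cdots(x-j+1)}{(-\theta)^j}.
\end{equation}
They are orthogonal for the Poisson distribution of mean $\theta$, with $\langle C_n(N)^2\rangle=n!/\theta^n$.

\section{Problem Statements and Background}
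\label{prob}

\subsection{Coverings with Ideal-Gas Correlations}

The first problem is to find $\theta_k(d)$, the infimum of the densities of $k$-Poisson coverings. Without any condition on the correlations, the least covering density is at least $(e^{-3/2}+o(1))\,d$ \cite{Co59}. Rogers' upper bound $(1+o(1))\,d\ln d$ \cite{Ro57}, which is the one used in Ref.~\cite{To10}, was halved by Dumer \cite{Du07}; see also Bukh {\it et al.} \cite{Bu25}. To our knowledge, $(1/2+o(1))\,d\ln d$ remains the best upper bound.

It has long been known that low-order correlations do not determine void statistics. The cell process of Baddeley and Silverman \cite{Ba84} is a $2$-Poisson process that differs from the ideal gas, and it remains a standard test case \cite{Pa26}. The closest work to ours concerns $k$-wise independent bits. Benjamini, Gurel-Gurevich and Peled \cite{Be12} and Peled, Yadin and Yehudayoff \cite{Pe11} used the classical moment problem to study the probability that all the bits in a block take a prescribed value. The former paper also constructs $k$-wise independent percolation models with atypical behavior.

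One can make a $k$-Poisson covering in this spirit by filling the cells of a tiling independently, in such a way that no cell is ever empty. By Lemma 1 below, each cell must then hold at least $k/2$ points on average. A cell of diameter $R$ has volume at most $2^{-d}v_1(R)$, so this argument cannot give a density below $2^{d-1}k$. To do better one must control many overlapping spheres at once. We are not aware of an earlier construction that does so.

\subsection{Order of Interaction}

We say that a potential {\it separates at density $\theta$} if $\varphi\le0$ for every covering of density $\theta$ with finite moments of the relevant order, while $\varphi>0$ for the ideal gas. Here $\rho$ and $R$ are fixed. The full energy $E_V(R)$ is the model for this property, since it takes the values $0$ and $e^{-\theta}$. The second problem is to find $\kappa(\theta,d)$, the least order of a separating potential.

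The lower bounds on $E_V$ in Ref.~\cite{To10} stop the series (\ref{series}) at an odd order $k$. They are nonpositive on coverings, and on the ideal gas they equal $\sum_{n\le k}(-\theta)^n/n!$. By Szeg\H{o}'s theorem on the zeros of these partial sums \cite{Sz24}, the least odd $k$ for which this is positive is asymptotic to $\theta/w$ as $\theta\to\infty$, where $we^{w+1}=1$. Thus truncation separates from order $(3.591\ldots+o(1))\,\theta$ onward.

\subsection{The Single-Sphere Bound}

The same intersection volumes do better if their coefficients are changed. The argument is the classical one of Chebyshev and Markov.

\medskip
\noindent{\bf Lemma 1:} {\sl For every $d$ and $\theta>0$, there is a polynomial $p$ of degree $2\lfloor\theta\rfloor+1$ that is nonpositive at all positive integers and has positive mean under the Poisson distribution of mean $\theta$. Consequently,}
\begin{equation}
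\kappa(\theta,d)\le2\lfloor\theta\rfloor+1,\qquad \theta_k(d)\ge\lceil k/2\rceil .
\end{equation}

To prove this, let $n=\lfloor\theta\rfloor+1$. Since $C_n(0)=1$ and $C_n(1)=1-n/\theta<0$, we can write $C_n(x)=(x-x_0)q(x)$ with $0<x_0<1$. Set $p(x)=(1-x)q(x)^2$. Orthogonality gives $\langle(N-x_0)q(N)^2\rangle=0$, and hence
\begin{equation}
\langle p(N)\rangle=(1-x_0)\langle q(N)^2\rangle>0 .
\end{equation}
Now expand $p(N)=\sum_jc_j\binom Nj$. Take $u_j=c_jv_j^{\rm int}$ and add the constant $c_0/\rho$ to $u_1$. This potential has $\varphi=\langle p(N)\rangle$ on any process, so it separates. A $k$-Poisson covering of density $\theta$ must therefore have $k\le2\lfloor\theta\rfloor$, which is the second inequality. $\Box$

\section{Repairs that Preserve Correlation Functions}
\label{repair}

The construction rests on the following idea. When a configuration has a hole, we add a cluster of points to the hole. The size of the cluster has a {\it signed} distribution, chosen so that no $k$-body observable can distinguish it from adding nothing. After all holes have been treated, we have a signed measure that is carried by coverings and has the correct correlation functions. A cluster expansion then shows that this measure is positive.

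\subsection{Invisible Clusters}

For $\mu>k/2$, define
\begin{equation}
\delta=\exp\left[-\big(\sqrt\mu-\sqrt{k/2}\,\big)^2\right].
\label{delta}
\end{equation}

\noindent{\bf Lemma 2:} {\sl If $\mu>k/2$ and $\delta\le1/2$, there are real numbers $a_1,a_2,\ldots$ with $|a_n|\le2\delta\mu^n/n!$ such that}
\begin{equation}
\sum_{n\ge1}a_nP(n)=P(0)
\label{invisible}
\end{equation}
{\sl for every polynomial $P$ of degree at most $k$.}

\medskip
We first show that every complex polynomial $P$ of degree at most $k$ satisfies
\begin{equation}
|P(0)|\le\delta\,\|P\|,\qquad \|P\|\equiv\max_{|\zeta|=1}|P(\zeta)e^{\mu\zeta}| .
\label{circle}
\end{equation}
Let $s=\sqrt{k/(2\mu)}<1$. For $|w|=1$, put $\zeta(w)=(1+sw)/(1+s/w)$, which has modulus one. Expansion in powers of $w$ shows that its mean over the unit circle is $1-s^2$. The function $(w+s)^kP(\zeta(w))$ is a polynomial in $w$ with value $s^kP(0)$ at the origin, and $\ln|w+s|$ has mean zero on the circle. Jensen's inequality therefore gives
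\begin{equation}
\ln|s^kP(0)|\le\frac1{2\pi}\int_0^{2\pi}\ln|P(\zeta(e^{i\alpha}))|\,d\alpha\le\ln\|P\|-\mu(1-s^2).
\end{equation}
Since $k\ln(1/s)-\mu(1-s^2)\le k(1/s-1)-\mu+k/2=\ln\delta$, inequality (\ref{circle}) follows.

By the Hahn-Banach and Riesz theorems, there is a complex measure $\nu$ on the unit circle, of total variation at most $\delta$, with $\int P(\zeta)e^{\mu\zeta}d\nu=P(0)$ for all such $P$. For $n\ge0$, let $b_n={\rm Re}\int(\mu\zeta)^n\,d\nu/n!$, so that $|b_n|\le\delta\mu^n/n!$. Then
\begin{equation}
\sum_{n\ge0}b_n\,n(n-1)\cdots(n-j+1)={\rm Re}\int(\mu\zeta)^je^{\mu\zeta}d\nu ,
\end{equation}
which is $1$ for $j=0$ and $0$ for $1\le j\le k$. Hence $\sum_{n\ge0}b_nP(n)=P(0)$, and the numbers $a_n=b_n/(1-b_0)$ have the required properties. $\Box$

\subsection{A Local Lemma}

Consider the ideal gas in a bounded region, so that configurations are finite sets. A {\it repair scheme} is an ordered list, indexed by $i=1,\ldots,M$, of the following measurable data:
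\begin{itemize}
\item a nonempty {\it window} $W_i$;
\item a set ${\cal B}_i$ of {\it defective} configurations, determined by $X\cap W_i$, such that every subset of a member of ${\cal B}_i$ is also a member;
\item for each $X\in{\cal B}_i$, a {\it target} $U_i(X)\subset W_i$, determined by $X\cap W_i$, of volume $\lambda/\rho$.
\end{itemize}
Call $X'$ an {\it $i$-predecessor} of $X$ if $X'$ is a proper subset of $X$, $X'\in{\cal B}_i$, and $X\setminus X'\subset U_i(X')$. We impose three conditions, with constants $0<r\le1$, $L\ge1$ and $\Delta\ge1$.
\begin{enumerate}
\item[(A)] If $X\in{\cal B}_i$, $X\notin{\cal B}_1\cup\cdots\cup{\cal B}_{i-1}$ and ${\bf y}\in U_i(X)$, then $X\cup\{{\bf y}\}\notin{\cal B}_i$.
\item[(B)] For every $X$ and $i$, the sum of $r^{|X\setminus X'|}$ over the $i$-predecessors $X'$ of $X$ is at most $L$.
\item[(C)] Call two distinct indices adjacent if some window of the scheme meets both of their windows. This graph has degrees at most $\Delta$.
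\end{enumerate}

\noindent{\bf Lemma 3:} {\sl Suppose that (A)--(C) hold, that $\mu=r\lambda>k/2$, and that the number $\delta$ in (\ref{delta}) satisfies}
\begin{equation}
28\,\delta L(\Delta+2)\le1 .
\label{LLL}
\end{equation}
{\sl Then there is a $k$-Poisson probability law, absolutely continuous with respect to $\Pi$, under which no ${\cal B}_i$ occurs.}

\medskip
For $k=0$ the conclusion would be of the type given by the Lov\'asz local lemma \cite{Er75}, and local repair is familiar from its algorithmic form \cite{Mo10}. The positivity step below is Dobrushin's induction for polymer models \cite{Do96}, whose relation to the local lemma was explained by Scott and Sokal \cite{Sc05}. The new ingredient is the signed repair, which makes the correlation functions exact. The proof has four steps.

{\it Step 1: the correlation functions.} Take $a_n$ from Lemma 2. For an observable $F$, define $T_iF(X)=F(X)$ if $X\notin{\cal B}_i$, and otherwise
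\begin{equation}
T_iF(X)=\sum_{n\ge1}a_n\big\langle F(X\cup\{{\bf y}_1,\ldots,{\bf y}_n\})\big\rangle ,
\label{T}
\end{equation}
where the ${\bf y}_j$ are independent and uniform in $U_i(X)$. Because of the bound on $a_n$, all sums and integrals below converge absolutely when $|F(X)|$ grows at most polynomially in $|X|$.

Suppose that $F(X)=\sum_{Y\subset X,\,|Y|\le k}u(Y)$ with $u$ bounded. The average in (\ref{T}) is then a polynomial in $n$ of degree at most $k$, and its value at $n=0$ is $F(X)$. By (\ref{invisible}), $T_iF=F$. Hence the signed measure
\begin{equation}
F\mapsto\int T_1T_2\cdots T_MF\,d\Pi
\label{law}
\end{equation}
has total mass one and the same first $k$ factorial moment measures as $\Pi$.

{\it Step 2: the support.} Put $h_n=n!\,a_n/\lambda^n$, so that $|h_n|\le2\delta r^n$. By (\ref{mecke}), $\int T_1\cdots T_iF\,d\Pi=\int Ff_i\,d\Pi$, where $f_0=1$ and
\begin{equation}
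f_i(X)={\bf 1}[X\notin{\cal B}_i]\,f_{i-1}(X)+\sum_{X'}h_{|X\setminus X'|}\,f_{i-1}(X').
\label{rec}
\end{equation}
The sum runs over the $i$-predecessors of $X$.

We claim that $f_i$ vanishes on ${\cal B}_1\cup\cdots\cup{\cal B}_i$, and argue by induction. If $X\in{\cal B}_j$ with $j<i$, then all subsets of $X$ lie in ${\cal B}_j$, and every term of (\ref{rec}) is zero. If $X\in{\cal B}_i$, the first term is zero. A predecessor with $f_{i-1}(X')\ne0$ would avoid ${\cal B}_1,\ldots,{\cal B}_{i-1}$. By (A), adding one point of $X\setminus X'$ to it would give a subset of $X$ outside ${\cal B}_i$, which is impossible. This proves the claim.

{\it Step 3: factorization.} Fix a configuration $X$ that lies in no ${\cal B}_i$. It remains to show that $f_M(X)>0$. Iterating (\ref{rec}) expresses $f_M(X)$ as a finite sum over {\it histories}. A history consists of a set $S$ of indices and nonempty sets $Y_i\subset X\cap W_i$ for $i\in S$. With $X_l=X\setminus\bigcup_{i\in S,\,i>l}Y_i$, it must satisfy one condition at each index $l$:
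\begin{itemize}
\item if $l\in S$, then $Y_l\subset X_l$ and $X_l\setminus Y_l$ is an $l$-predecessor of $X_l$;
\item if $l\notin S$, then $X_l\notin{\cal B}_l$.
\end{itemize}
Its weight is $\prod_{i\in S}h_{|Y_i|}$. Let $\omega(S)$ be the total weight of the histories with index set $S$. Then $\omega(\emptyset)=1$. Summing over the sets $Y_i$ in decreasing order of $i$ and using (B), we obtain
\begin{equation}
|\omega(S)|\le\epsilon^{|S|},\qquad \epsilon=2\delta L .
\label{weight}
\end{equation}

Now let $S'$ and $S''$ be disjoint, with no edge between them. We claim that
\begin{equation}
\omega(S'\cup S'')=\omega(S')\,\omega(S'').
\label{factor}
\end{equation}
The condition at $l$ involves only points of $W_l$, and $W_l$ cannot meet windows of both $S'$ and $S''$. Suppose that it meets none from $S''$. Then the condition at $l$ for a joint history is the same as for its $S'$ part. For its $S''$ part the condition reads $X\notin{\cal B}_l$, which holds. The other case is symmetric. Thus a joint history is valid exactly when both parts are valid, and (\ref{factor}) follows.

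{\it Step 4: positivity.} For a set $I$ of indices, let $Z(I)=\sum_{S\subset I}\omega(S)$, so that $f_M(X)=Z(\{1,\ldots,M\})$. We show by induction on $|I|$ that
\begin{equation}
Z(I)\ge\frac{\Delta+1}{\Delta+2}\,Z(I\setminus\{i\})>0\qquad(i\in I).
\label{ind}
\end{equation}
Splitting off the connected component $K$ of $S$ that contains $i$ gives
\begin{equation}
Z(I)=Z(I\setminus\{i\})+\sum_{K}\omega(K)\,Z(I\setminus\overline K).
\label{split}
\end{equation}
Here $K$ runs over the connected subsets of $I$ containing $i$, and $\overline K$ consists of $K$ and its neighbors. Since $|\overline K|\le(\Delta+1)|K|$, the induction hypothesis yields
\begin{equation}
0<Z(I\setminus\overline K)\le e^{|K|}Z(I\setminus\{i\}).
\end{equation}
There are at most $(4\Delta)^{n-1}$ such sets $K$ of size $n$. Indeed, there are at most $4^{n-1}$ rooted plane trees on $n$ vertices, and each has at most $\Delta^{n-1}$ embeddings with root $i$. By (\ref{LLL}), $5e\epsilon(\Delta+2)\le1$. The sum in (\ref{split}) is therefore bounded in absolute value by $Z(I\setminus\{i\})$ times
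\begin{equation}
\sum_{n\ge1}(e\epsilon)^n(4\Delta)^{n-1}=\frac{e\epsilon}{1-4e\epsilon\Delta}\le\frac1{\Delta+2}.
\end{equation}
This proves (\ref{ind}). Hence $f_M\ge0$, and (\ref{law}) is the required law. $\Box$

\section{Results for the Covering Problem}
\label{cover}

\noindent{\bf Theorem 1:} {\sl Let $d\ge1$, $k\ge1$ and $\theta\ge\theta^+(k,d)$, with $\theta^+$ defined in (\ref{main}). Then there is a stationary ergodic $k$-Poisson covering of $\mathbb{R}^d$ of density $\theta$.}

\medskip
By ergodicity, the correlation functions can also be read as volume averages over almost any single realization. We prove the theorem in Secs.~\ref{local}--\ref{limit} and draw its consequences in Sec.~\ref{conseq}.

\subsection{Local Conditions that Force a Covering}
\label{local}

Take $R=1$. For a parameter $0<\eta\le1/9$, put
\begin{equation}
b^2=1-\frac\eta d,\qquad t^2=\frac{8\ln(1/\eta)}d,\qquad \gamma=\frac{\eta}{3dt}.
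\end{equation}
Note that $\gamma\le\min(t,1)$. Let $\Lambda$ be the hypercubic lattice of spacing $2\gamma/\sqrt d$, whose covering radius is $\gamma$. The use of a net of mesh about $d^{-1/2}$, rather than $d^{-1}$, is the source of the factor $1/2$ in Refs.~\cite{Du07,Bu25}, and we adopt it for the same purpose.

For ${\bf z}\in\Lambda$, let $W_{\bf z}$ be the closed sphere of radius $b$ about ${\bf z}$. Let ${\bf c}$ be the point of the convex hull of $X\cap W_{\bf z}$ that is nearest to ${\bf z}$, and set $D_{\bf z}(X)=|{\bf c}-{\bf z}|$. If the window is empty, set $D_{\bf z}=\infty$.

If $D_{\bf z}(X)\le t$ for every ${\bf z}$, then $X$ is a covering. To see this, let ${\bf x}$ lie within $\gamma$ of ${\bf z}$, and write ${\bf c}=\sum\alpha_{\bf y}{\bf y}$ as a convex combination of points of $X\cap W_{\bf z}$. Then
\begin{equation}
\sum\alpha_{\bf y}|{\bf y}-{\bf x}|^2\le b^2+2t\gamma+\gamma^2\le b^2+3t\gamma=1,
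\end{equation}
so one of these points lies within unit distance of ${\bf x}$.

\subsection{The Repair Scheme}

We lower $D_{\bf z}$ in $d^2+1$ stages. For $1\le j\le d^2+1$, define
\begin{equation}
{\cal B}_{{\bf z},j}=\{X:\ D_{\bf z}(X)^2>\tau_j\},\qquad \tau_j=\max\{t^2,\ 1-(j-1)t^4/16\}.
\end{equation}
These sets are closed under deletion of points. The first consists of the configurations whose window is empty. The last has threshold $t^2$, because $t^2\ge8/d$. The index $({\bf z},j)$ has window $W_{\bf z}$ and target
\begin{equation}
U_{\bf z}(X)=\{{\bf y}\in W_{\bf z}:\ ({\bf y}-{\bf z})\cdot{\bf u}<t/2\},
\end{equation}
where ${\bf u}=({\bf c}-{\bf z})/D_{\bf z}$. For an empty window, ${\bf u}$ is a fixed unit vector. We use any finite set of sites ${\bf z}$, and any order in which $({\bf z},j-1)$ precedes $({\bf z},j)$.

All targets have the same volume. The cap omitted from the window is either empty or contained in a sphere of radius $(b^2-t^2/4)^{1/2}$. It therefore occupies at most a fraction $e^{-dt^2/8}=\eta$ of the window. Since $b^d\ge1-\eta$, we have
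\begin{equation}
\lambda\ge(1-\eta)^2\theta .
\label{lambda}
\end{equation}
We now check the three conditions, taking ${\bf z}={\bf 0}$.

{\it Condition (A).} For $j=1$, any added point makes the window nonempty. For $j>1$, the window is nonempty and $D=|{\bf c}|$ satisfies $t<D\le1$ and $D^2\le\tau_{j-1}$. A point ${\bf y}$ of the target has ${\bf y}\cdot{\bf c}\le D^2/2$ and $|{\bf y}-{\bf c}|\le2$. As in Gilbert's nearest-point algorithm \cite{Gi66}, we move from ${\bf c}$ toward ${\bf y}$. With $\alpha=D^2/8$,
\begin{equation}
|(1-\alpha){\bf c}+\alpha{\bf y}|^2\le D^2-\alpha D^2+4\alpha^2=D^2-\frac{D^4}{16}\le\tau_{j-1}-\frac{t^4}{16}\le\tau_j .
\end{equation}
Adding ${\bf y}$ thus removes the defect.

{\it Condition (B).} We use the sampling argument of Clarkson and Shor \cite{Cl89}. Let $X'$ be a predecessor of $X$. Every point ${\bf y}$ of $X'$ in the window satisfies ${\bf y}\cdot{\bf u}\ge D_{\bf z}(X')>t$, and so lies outside $U_{\bf z}(X')$. Hence $X'=X\setminus U_{\bf z}(X')$. By Carath\'eodory's theorem, there is a set $\beta(X')$ of at most $d+1$ points of $X'\cap W_{\bf z}$ whose convex hull contains the nearest point ${\bf c}$ belonging to $X'$. If $X'\cap W_{\bf z}$ is empty, we take $\beta(X')$ to be empty.

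Form a random subset $Q$ of $X\cap W_{\bf z}$ by keeping each point independently with probability $\eta$. The event $\beta(X')\subset Q\subset X'$ has probability at least $\eta^{d+1}(1-\eta)^{|X\setminus X'|}$. On this event, $Q$ and $X'$ either have the same nearest point ${\bf c}$ or both have an empty window. So $Q$ determines the target of $X'$, and with it $X'$. The events for different predecessors are therefore disjoint, and (B) holds with
\begin{equation}
r=1-\eta,\qquad L=\eta^{-(d+1)} .
\end{equation}

{\it Condition (C).} The sites of adjacent indices are at most a distance $4$ apart. Since $v_1(1)\le(2\pi e/d)^{d/2}$, the number of sites within that distance of a given site is at most
\begin{equation}
v_1(5)\left(\frac{\sqrt d}{2\gamma}\right)^d\le\left(\frac{11}\gamma\right)^d\le\big(94\sqrt d\,\eta^{-3/2}\big)^d .
\end{equation}
We may thus take $\Delta+2\le3d^2(94\sqrt d\,\eta^{-3/2})^d$.

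Combining these estimates, and using $\ln(84d^2)+d\ln94\le9d$, we find
\begin{equation}
\ln[28L(\Delta+2)]\le H\equiv\frac d2\ln d+4d\ln\frac1\eta+9d .
\end{equation}
By (\ref{lambda}), $\mu=r\lambda\ge(1-3\eta)\theta$. Lemma 3 therefore applies as soon as
\begin{equation}
(1-3\eta)\,\theta\ge\theta_0\equiv\big(\sqrt{k/2}+\sqrt H\big)^2 .
\label{suff}
\end{equation}

Now choose $\eta=A^{-2}$ with $A=k/d+\ln d+3$. Then $\theta_0\le k+2H=d(A+15+16\ln A)$. Since $A\ge3$,
\begin{equation}
\frac{\theta_0}{1-3\eta}\le\theta_0+\frac92\,\eta\theta_0\le\theta_0+18d\le\big(\sqrt{k/2}+\sqrt{H+18d}\big)^2 .
\end{equation}
Finally, $H+18d=(d/2)\ln d+8d\ln A+27d\le(d/2)\ln d+33d\ln A$. Thus (\ref{suff}) holds whenever $\theta\ge\theta^+(k,d)$.

\subsection{The Infinite-Volume Limit}
\label{limit}

Choose a sublattice $\Gamma\subset\Lambda$ whose points are more than a distance $2$ apart. Order the repairs first by the coset of ${\bf z}$ modulo $\Gamma$, and then by $j$. This divides them into a finite number $m$ of rounds. Within a round the windows are disjoint, so the operators (\ref{T}) commute. For each finite $V\subset\Lambda$, let $P_V$ be the law (\ref{law}) built from the sites in $V$, extended by the ideal gas outside the windows. By Lemma 3, it is a $k$-Poisson probability law under which $D_{\bf z}\le t$ for all ${\bf z}\in V$.

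Let $F$ be a bounded observable that depends only on the points in a bounded region $\Omega$. If $W_i$ misses $\Omega$, then $T_iF=F$, because $\sum_na_n=1$. Otherwise $T_iF$ depends only on $\Omega\cup W_i$. Each round therefore enlarges the region of dependence by a distance of at most $2$. Once $V$ contains all sites within $2m+1$ of $\Omega$, the law of $X\cap\Omega$ under $P_V$ no longer depends on $V$.

These limiting laws are consistent, and they define a point process on $\mathbb{R}^d$. It is $k$-Poisson and $\Gamma$-invariant, and by Sec.~\ref{local} it is almost surely a covering.

For the same reason, $T_1\cdots T_M(FF')=(T_1\cdots T_MF)(T_1\cdots T_MF')$ when the regions of $F$ and $F'$ are more than $4m+2$ apart. The two factors then depend on disjoint regions, and so are independent under $\Pi$. The process therefore has a finite range of dependence, and every $\Gamma$-invariant event has probability $0$ or $1$. Translating it by an independent vector, uniform in a fundamental cell of $\Gamma$, makes it stationary and ergodic. This affects neither the covering property nor the first $k$ correlation functions, and Theorem 1 is proved. $\Box$

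\subsection{Consequences}
\label{conseq}

Theorem 1 and Lemma 1 together give (\ref{main}).

\medskip
\noindent{\bf Corollary 1:} {\sl If $d\to\infty$ and $k=o(d\ln d)$, then $\theta_k(d)\le(1/2+o(1))\,d\ln d$. If $k/[d\ln(d+1)]\to\infty$, with $d$ fixed or varying, then $\theta_k(d)=(1+o(1))\,k/2$. For fixed $d$, $\theta_k(d)=k/2+O(\sqrt{k\ln k})$ as $k\to\infty$.}

\medskip
Indeed, the quantity $d\ln(k/d+\ln d+3)$ is $O(d\ln\ln d)$ in the first case, $o(k)$ in the second, and $O(\ln k)$ in the third. $\Box$

\medskip
\noindent{\bf Corollary 2:} {\sl If $\theta\ge\theta^+(k,d)$, then no potential of order $k$ separates at density $\theta$. In particular,}
\begin{equation}
\kappa(\theta,d)=(2+o(1))\,\theta\qquad\mbox{\sl as }\ \frac{\theta}{d\ln(d+1)}\to\infty .
\end{equation}
{\sl If instead $\theta=c\,d\ln d$ with fixed $c>1/2$ and $d\to\infty$, then}
\begin{equation}
\Big[\big(\sqrt{2c}-1\big)^2-o(1)\Big]\,d\ln d\le\kappa(\theta,d)\le2c\,d\ln d+1 .
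\end{equation}

By (\ref{energy}), a potential of order $k$ has the same energy on the covering of Theorem 1 as on the ideal gas, so it cannot separate. The lower bounds follow by solving $\theta^+(k,d)\le\theta$ for $k$, and the upper bounds are those of Lemma 1. $\Box$

\medskip
Corollary 2 allows arbitrary functions $u_n$, of any finite range and with any dependence on $\theta$ and $d$. In the first regime, none of them improves asymptotically on the reweighted intersection volumes of Lemma 1.

\section{Results for the Quantizer Problem}
\label{quant}

At unit number density, the quantizer error is ${\cal G}=(2/d)\int_0^\infty RE_V(R)\,dR$. For the ideal gas it equals Zador's upper bound \cite{Za82,To10},
\begin{equation}
{\cal G}_Z=\frac{1}{d\pi}\,\Gamma(1+d/2)^{2/d}\,\Gamma(1+2/d).
\end{equation}
Unlike the covering radius, ${\cal G}$ is nearly determined by a few correlation functions. This follows from standard moment inequalities, and we include it for comparison.

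\medskip
\noindent{\bf Lemma 4:} {\sl There is an absolute constant $C$ such that every stationary $k$-Poisson process of unit density, with $k\ge12$ and $d\ge1$, satisfies $|{\cal G}/{\cal G}_Z-1|\le Ce^{-k/5}/d$.}

\medskip
With $\theta=v_1(R)$ as the variable of integration,
\begin{equation}
\left|\frac{\cal G}{{\cal G}_Z}-1\right|\le\frac1{\Gamma(2/d)}\int_0^\infty\theta^{2/d-1}\,|E_V-e^{-\theta}|\,d\theta ,
\end{equation}
and the prefactor is at most $3/d$. Both $E_V$ and $e^{-\theta}$ lie between the truncations of (\ref{series}) at orders $k-1$ and $k$, so they differ by at most $\theta^k/k!$. The range $\theta\le k/4$ thus contributes at most $k^2(e/4)^k$ to the integral. Next let $n=\lfloor k/4\rfloor\ge3$. Since $C_n(0)=1$, both quantities are at most $\langle C_n(N)^2\rangle=n!/\theta^n$. The remaining range contributes at most $n!\,n^{2-n}/(n-2)=O(k^2e^{-k/4})$. $\Box$

\section{Concluding Remarks and Discussion}
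\label{conc}

We have shown that the high order of the interactions in Torquato's reformulation of the covering problem is not an artifact of inclusion-exclusion. At covering densities large compared with $d\ln(d+1)$, the order needed to separate coverings from the ideal gas is asymptotically $2\theta$. At density $c\,d\ln d$ with any fixed $c>1/2$, it is still proportional to $d\ln d$. The comparison with Lemma 4 adds to the distinction drawn in Ref.~\cite{To10} between the support of $E_V(R)$ and its shape. Two processes can share all correlation functions through order $k$, and hence nearly the same quantizer error, while one is a thin covering and the other has infinite covering radius.

The results have definite limits. Corollary 2 concerns energies that are required to be nonpositive on all coverings of a given density. It does not prevent the ground state of some pair potential from being a good covering, as happens in low dimensions. It also says nothing about densities below $\theta^+$, and so does not reach the optimal coverings in low dimensions or any that may be much thinner than $(1/2)\,d\ln d$ in high dimensions. Because the repairs carry signed weights, the proof does not by itself provide an efficient sampling algorithm.

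Two questions seem natural. When $k$ is proportional to $d\ln d$, the two sides of (\ref{main}) differ by a constant factor, and we do not know the true constant. For $k=o(d\ln d)$, it would be interesting to know whether $\theta_k(d)$ can be smaller than $(1/2-\varepsilon)\,d\ln d$ for some fixed $\varepsilon>0$. A positive answer would improve the best known bound for the covering problem itself.

\end{document}
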